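# The Graphical Nadaraya Watson estimator under arbitrary latent densities: a sharp curse of dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Graphical Nadaraya Watson estimator predicts the label of a node in a latent position graph by the mean label of its neighbours. For bounded regression functions, Gjorgjevski proved a variance bound of order 1/degree whose constant depends neither on the latent density nor on the dimension $d$. We determine what remains of this bound, at a random node and in the worst case over densities, when the regression function is only square integrable. The answer is governed by Stone's constant $S(K)$ of the link $K$. We prove that $S(K)\ge(4/3)^{d/2}$ for every even, integrable, stationary link, with equality if and only if the link is Gaussian. For every such link we also construct a sparse model in which a set of mass exponentially small in $d$ contains all of the exponentially many neighbours of most nodes. This defeats every estimator that reads only the labels of neighbours. For the Gaussian link we find the worst-case noiseless risk over the unit ball of $L^2$, up to absolute constants, in every dimension and at every sparsity level $\rho\ge1/n$. For that link we also find the worst-case bias for Hölder functions, with a constant that is sharp as $d\to\infty$.

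**Contents.** 1 Introduction. 2 Bounding the variance at a random point. 3 Constructing hubs. 4 Controlling the bias at a random point. 5 Risk at a random point. 6 Appendix.

## 1 Introduction

### 1.1 Nonparametric regression and Stone's inequality

**Local averaging** Suppose that $X,X_1,\dots,X_n$ are i.i.d. and $Y_i=f(X_i)+\epsilon_i$. A local averaging estimator has the form $\sum_i W_i(x)Y_i$ with nonnegative weights. Since (Stone), the distribution-free theory of such estimators has rested on the inequality

$$E\sum_{i=1}^n W_i(X)g(X_i)\le C\,Eg(X)\qquad\text{for all }g\ge0. \tag{1}$$

It says that a region of small probability cannot receive much weight. It is the tool that carries results from bounded continuous functions to square integrable ones.

**Known constants** For Nadaraya Watson weights with suitably regular kernels, covering arguments give (1) with a constant depending on the kernel and the dimension (Devroye–Wagner; Spiegelman–Sacks; Devroye–Krzyżak). For averages over balls, (Aldaz) identified the best constant in the population version of (1), over all measures, as a Besicovitch constant. In Euclidean space this constant lies between $cd^{3/2}(4/3)^{d/2}$ and $2^{0.401d(1+o(1))}$. A recent study of (1) for nearest neighbour weights is (Györfi et al.). We know of no published evaluation of the best constant for the Gaussian kernel, or solution of the problem of minimizing it over kernels.

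### 1.2 Framework

**Latent Position Models** A *link* is an even measurable function $K:\mathbb R^d\to[0,1]$ with $0<\int K<\infty$. We assume no continuity, monotonicity or radial symmetry. The *Gaussian link* is $G(x)=e^{-|x|^2/2}$. For $0<\rho\le1$ and $h>0$ put $k(x,z)=\rho K((x-z)/h)$.

The latent positions $X_1,\dots,X_n$ and $X=X_{n+1}$ are i.i.d. with density $p$. Given the positions, edges appear independently with probabilities $k(X_i,X_j)$. The first $n$ nodes carry labels $Y_i=f(X_i)+\epsilon_i$. The noise variables are i.i.d., centered, of variance $\sigma^2$, and independent of everything else. We write $\|f\|^2=Ef(X)^2$.

Given $X=x$, let $a(x,X_i)$ indicate an edge between nodes $n+1$ and $i$, and let $N=\sum_i a(x,X_i)$. The **Graphical Nadaraya Watson** estimator is

$$\hat f_{GNW}(x)=\frac1N\sum_{i=1}^nY_i\,a(x,X_i),$$

with value $0$ if $N=0$. Following (Gjorgjevski), put

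$$c(x)=\int k(x,z)p(z)dz,\qquad d_n(x)=nc(x),\qquad b(f,x)=\frac1{c(x)}\int f(z)k(x,z)p(z)dz,$$

with $b(f,x)=0$ if $c(x)=0$.

### 1.3 Bounded and square integrable regression functions

Lemma 2.6 of (Gjorgjevski) states that, if $|f|\le B$,

$$d_n(x)\,E(\hat f_{GNW}(x)-b(f,x))^2\le261B^2+65\sigma^2. \tag{2}$$

That report stresses that the dimension is absent from its concentration bounds (Remark 6.12), and considers relaxing boundedness to square integrability or a subgaussian condition (Remark 6.11). It expects the passage to a random point to need strong assumptions on $p$ (Section 1.6), and treats non-compact kernels for Hölder densities (Remark 10). The later analysis of (Gjorgjevski et al.) bounds the risk at a random point for bounded Hölder $f$ and compactly supported links, under conditions on $p$.

We ask how far these restrictions can be removed. Define **Stone's constant** $S(K)\in[0,\infty]$ as the smallest number such that

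$$E\,b(g,X)\le S(K)\,Eg(X)\qquad\text{for all densities }p\text{ and all }g\ge0.$$

It does not depend on $\rho$ or $h$. By (3) below, it is exactly the best constant in (1) for $\hat f_{GNW}$ that is valid for all $n$ and $p$. Throughout,

$$\gamma_d=(4/3)^{d/2}.$$

### 1.4 Strategy

We first show that, for square integrable $f$, the integrated form of (2) holds with right side $2\sigma^2+2S(K)\|f\|^2$, and that only the factor 2 can be improved (Theorem 2.3). We then solve the extremal problem over links (Theorem 2.7):

$$\boxed{\,S(K)\ge\gamma_d\ \text{ for every link, with equality exactly for Gaussian functions.}\,}$$

So no choice of link makes the $L^2$ version of (2) dimension-free uniformly over densities.

The obstruction is a *hub*, a small region that supplies most neighbours of most nodes. For every link and suitable $p$, $n$ and $\rho$, a hub of mass of order $D/\gamma_d$ can supply *all* the neighbours of a typical node, while that node has degree at least $D$, for $1\ll D\ll\gamma_d$. For the Gaussian link no smaller order of mass suffices (Theorem 5.1).

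For the Gaussian link we also determine two worst cases over densities. The integrated squared bias of $(\alpha,L)$-Hölder functions is at most $L^2(\kappa dh^2)^\alpha$ with $\kappa\approx1.652$, and this is sharp as $d\to\infty$ (Theorem 4.1). For $n\rho\ge1$, the noiseless risk over $\|f\|\le1$ is within absolute constants of an explicit function that passes from $\sqrt{n\rho}$ to $\gamma_d$ (Theorem 5.3).

**Borrowed ideas** Our variational formula (Lemma 2.4) is a weighted, continuous form of the maximum diversity identity of (Leinster–Meckes), which extends (Motzkin–Straus). The sharp Young inequality was used by (Arias-de-Reyna–Ball–Villa), and rearrangement by (Gluskin–Milman), to show that random points of a convex body are far apart. The configuration of a light centre surrounded by mutually distant points appears in (Aldaz). In network science, related effects are called majority illusions (Lerman–Yan–Wu).

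**Outline** Section 2 treats the variance, Section 3 builds the examples, and Sections 4 and 5 treat the bias and the risk. Two estimates for spheres and balls are proved in the Appendix. In all proofs we rescale the latent space so that $h=1$, which gives $c=\rho\,K*p$. We use the conventions $1/0=\infty$ and $0\cdot\infty=0$. For a set $H$ we write $\theta(x)=b(1_H,x)$.

## 2 Bounding the variance at a random point

### 2.1 Computing the variance

The first two formulas below restate computations from Section 2 of (Gjorgjevski).

**Lemma 2.1.** *Suppose that $c(x)>0$ and $f\in L^2(p)$. Put $r_n(x)=E[N^{-1};N>0]$. For every real $z$,*

$$E\hat f_{GNW}(x)=b(f,x)P(N>0), \tag{3}$$

$$E(\hat f_{GNW}(x)-b(f,x))^2=\big(\sigma^2+b(f^2,x)-b(f,x)^2\big)r_n(x)+b(f,x)^2P(N=0), \tag{4}$$

$$E(\hat f_{GNW}(x)-z)^2\le b((f-z)^2,x)P(N>0)+\sigma^2r_n(x)+z^2P(N=0). \tag{5}$$

*Moreover $P(N=0)\le e^{-d_n(x)}$ and $d_n(x)r_n(x)\le2$. As $n\to\infty$, $d_n(x)r_n(x)\to1$.*

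*Proof.* Given the set of neighbours, their positions are i.i.d. with density $k(x,\cdot)p/c(x)$ and are independent of the noise. This gives (3) and (4), and with Jensen's inequality it gives (5).

The variable $N$ is binomial with parameters $n$ and $c=c(x)$. Hence

$$E\frac1{N+1}=\frac{1-(1-c)^{n+1}}{(n+1)c},\qquad E\frac1{(N+1)(N+2)}\le\frac1{(nc)^2}.$$

For $N\ge1$ we have $\frac1N\le\frac2{N+1}$ and $0\le\frac1N-\frac1{N+1}\le\frac3{(N+1)(N+2)}$. The remaining claims follow. □

**Lemma 2.2.** *For every link,*

$$S(K)=\sup_pJ(p),\qquad\text{where}\quad J(p)=\int\frac{K(x)p(x)}{(K*p)(x)}dx.$$

*For every $C<S(K)$ there are an everywhere positive density $p$ and a ball $H$ such that $E[\theta(X)(1-\theta(X))]\ge C\,P(X\in H)$.*

*Proof.* Tonelli's theorem gives $Eb(g,X)\le\int g(y)p(y)J(p(\cdot+y))dy$. Hence $S(K)\le\sup J$.

Now let $C<\sup J$. Mixing a density with a small multiple of a Gaussian density and using Fatou's lemma, we find an everywhere positive $p$ with $J(p)>C$. Then $K*p>0$ everywhere. Choose $\varepsilon>0$ so small that

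$$w(y)=\int_{\{K*p\ge\varepsilon\}}\frac{K(x-y)p(x)}{(K*p)(x)}dx$$

satisfies $w(0)>C$. The function $w$ is continuous, being the convolution of a bounded function and an integrable one.

Let $H$ be a ball centered at $0$ and put $m=P(X\in H)$. On $\{K*p\ge\varepsilon\}$ we have $\theta\le m/\varepsilon$. So, once $H$ is small enough,

$$E[\theta(X)(1-\theta(X))]\ge(1-m/\varepsilon)\int_Hwp\ge Cm.$$

Since $E\theta(X)\le S(K)m$, this also shows that $S(K)\ge C$. □

**Theorem 2.3.** *Let $V_n(p,f)=E\big[d_n(X)(\hat f_{GNW}(X)-b(f,X))^2\big]$. For every link, all $n,\rho,h,p$ and all $f\in L^2(p)$,*

$$V_n(p,f)\le2\sigma^2+2S(K)\|f\|^2.$$

*For fixed $\rho$, $h$ and $B>0$,*

$$\sup_p\ \sup_{f\text{ bounded},\ \|f\|\le B}\ \lim_{n\to\infty}V_n(p,f)=\sigma^2+S(K)B^2.$$

*Proof.* By Lemma 2.1, the product of $d_n(x)$ and (4) is at most $2\sigma^2+2b(f^2,x)$. Integration gives the first claim.

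For bounded $f$, dominated convergence gives

$$\lim_nV_n(p,f)=\sigma^2P(c(X)>0)+E\big[b(f^2,X)-b(f,X)^2\big]\le\sigma^2+S(K)\|f\|^2.$$

Given $C<S(K)$, take $p$ and $H$ from Lemma 2.2, and let $f=B1_H/\sqrt m$ with $m=P(X\in H)$. The limit is then $\sigma^2+B^2E[\theta(X)(1-\theta(X))]/m\ge\sigma^2+CB^2$. □

### 2.2 The symmetrization argument

The density appears in both the numerator and the denominator of $J$. The next lemma replaces $J$ by a ratio of quadratic forms. Write

$$\langle q,q'\rangle_K=\iint K(x-z)q(x)q'(z)\,dx\,dz.$$

**Lemma 2.4.** *For every link $K$ and every bounded measurable $\phi\ge0$,*

$$\sup_p\int\frac{\phi^2p}{K*p}=\sup_{q\ge0,\ q\in L^1}\frac{(\int\phi q)^2}{\langle q,q\rangle_K}.$$

*For $\phi=\sqrt K$, both sides equal $S(K)$.*

*Proof.* Both expressions are unchanged when $p$ or $q$ is multiplied by a positive constant. If $\int\phi^2q/(K*q)$ is finite, the Cauchy–Schwarz inequality gives

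$$\Big(\int\phi q\Big)^2\le\langle q,q\rangle_K\int\frac{\phi^2q}{K*q}.$$

So the left side is at least the right side.

Conversely, suppose that the right side equals $C<\infty$. Given $p$ and $\varepsilon>0$, put $v=\phi/(K*p+\varepsilon)$ and $q=vp$. Let

$$I=\int\phi q=\int\frac{\phi^2p}{K*p+\varepsilon}<\infty.$$

Since $K$ is even and $2v(x)v(z)\le v(x)^2+v(z)^2$,

$$\langle q,q\rangle_K\le\int v^2p\,(K*p)\le I.$$

Thus $I^2\le CI$, so $I\le C$. Let $\varepsilon\downarrow0$. The last claim is Lemma 2.2. □

### 2.3 Lower bounds

We use the following case of the sharp Young inequality of Beckner and Brascamp–Lieb, including its equality cases (Lieb–Loss, Theorem 4.2). For nonzero $F\ge0$ in $L^{3/2}(\mathbb R^d)$,

$$\iint F(x)F(x-z)F(z)\,dx\,dz\le\Big(\frac34\Big)^{d/2}\Big(\int F^{3/2}\Big)^2. \tag{6}$$

Equality forces $F(x)=\lambda e^{-(x-x_0)^TQ(x-x_0)}$ almost everywhere, with $\lambda>0$ and $Q$ positive definite.

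**Lemma 2.5.** *Every link satisfies $S(K)\ge\gamma_d$. If equality holds, then $K(x)=\lambda e^{-x^TQx}$ almost everywhere, with $\lambda>0$ and $Q$ positive definite.*

*Proof.* Take $\phi=\sqrt K$ and $q=K$ in Lemma 2.4. By (6),

$$S(K)\ge\frac{(\int K^{3/2})^2}{\iint K(x)K(x-z)K(z)\,dx\,dz}\ge\gamma_d.$$

If $S(K)=\gamma_d$, then (6) is an equality for $F=K$. Since $K$ is even, $x_0=0$. □

### 2.4 Upper bounds

All of our upper bounds for the Gaussian link come from the next inequality.

**Lemma 2.6.** *For every density $p$, every $y\in\mathbb R^d$ and every $0<s\le1$,*

$$\int\frac{e^{-s|x-y|^2}}{(G*p)(x)}\,p(x)dx\le\big(s(2-s)\big)^{-d/2}. \tag{7}$$

*Proof.* By translation assume that $y=0$. Let $s<1$ and $\phi=G^s$. Let $g$ be $s^{-d/2}$ times the centered normal density with covariance $(1/s-1)I$. Gaussian integration gives

$$G*g=\phi,\qquad\langle g,g\rangle_G=\int\phi g=\big(s(2-s)\big)^{-d/2}.$$

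The form $\langle\cdot,\cdot\rangle_G$ is positive semidefinite, because $G$ has a positive Fourier transform. So for every integrable $q$,

$$\Big(\int\phi q\Big)^2=\langle g,q\rangle_G^2\le\langle g,g\rangle_G\,\langle q,q\rangle_G.$$

Lemma 2.4 now gives (7). The case $s=1$ follows by letting $s\uparrow1$. □

**Theorem 2.7.** *For every $d\ge1$ and every link $K$ on $\mathbb R^d$,*

$$S(K)\ge(4/3)^{d/2}.$$

*Equality holds if and only if $K(x)=\lambda e^{-x^TQx}$ almost everywhere, for some $0<\lambda\le1$ and some positive definite $Q$.*

*Proof.* Lemma 2.2 and (7) with $s=1/2$ give $S(G)\le\gamma_d$. The constant $S$ is invariant under positive multiples and invertible linear changes of variables. The rest is Lemma 2.5. □

## 3 Constructing hubs

Theorem 2.7 shows that some small set is overrepresented among neighbours by a factor of at least nearly $\gamma_d$. It does not show that such a set can take over the neighbourhood of a typical node. This needs a separate construction.

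### 3.1 Arbitrary links

We use the Riesz rearrangement inequality (Lieb–Loss, Theorem 3.7). For nonnegative integrable $F_1,F_2,F_3$, the integral $\iint F_1(x)F_2(x-z)F_3(z)\,dx\,dz$ does not decrease when each $F_i$ is replaced by its symmetric decreasing rearrangement $F_i^*$.

**Lemma 3.1.** *For every link $K$ and every $\eta>0$, there are $t>0$ and disjoint sets $A,H$ of finite positive volume whose respective uniform densities $q,u$ satisfy*

$$\langle q,q\rangle_K\le\frac{7t}{\gamma_d},\qquad\int_{\{K*u<t\}}q\le\eta.$$

*Proof.* Let $W=\sup_{t>0}t\,|\{K>t\}|^{2/3}$. It is positive, and it is finite because $K$ is bounded and integrable. Choose $t$ such that $A_0=\{K>t\}$ satisfies $t|A_0|^{2/3}>6W/7$.

Let $v_d$ be the volume of the unit ball, and define $R$ by $v_dR^d=|A_0|$. If $K^*(x)>t'>0$, then $v_d|x|^d\le|\{K>t'\}|\le(W/t')^{3/2}$. Hence

$$K^*(x)\le W(v_d|x|^d)^{-2/3}.$$

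Let $q_0$ be the uniform density on $A_0$, and let $U,U'$ be independent and uniform in the unit ball. The Riesz inequality and Lemma 6.2 give

$$\langle q_0,q_0\rangle_K\le EK^*\big(R(U-U')\big)\le\frac W{|A_0|^{2/3}}E|U-U'|^{-2d/3}<\frac{7t}{\gamma_d}.$$

Now let $H$ be the ball of radius $\delta$ about $0$, and put $A=A_0\setminus H$. As $\delta\to0$, $q\to q_0$ in $L^1$, so $\langle q,q\rangle_K\to\langle q_0,q_0\rangle_K$. By Lebesgue's differentiation theorem, $(K*u)(x)\to K(x)>t$ for almost every $x\in A_0$. Both claims therefore hold for small $\delta$. □

### 3.2 The Gaussian link

For $r\ge1$ and $R\ge0$ define

$$\Gamma_r(R)=\max_{0<s\le1}e^{-sR^2}\big(s(2-s)\big)^{r/2}.$$

The expression is log-concave in $s$. Its maximum is attained where

$$R^2=\frac{r(1-s)}{s(2-s)}. \tag{8}$$

**Lemma 3.2.** *Let $K=G$, $d\ge2$, $0<\delta<R$ and $0<m<1$. Let $p$ put mass $m$ uniformly on $H=\{|x|\le\delta\}$ and mass $1-m$ uniformly on $A=\{R\le|x|\le R+\delta\}$. As $\delta\to0$, uniformly in $x\in A$,*

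$$\theta(x)\ge\frac{me^{-R^2/2}}{me^{-R^2/2}+\Gamma_{d-1}(R)}-o(1),\qquad d_n(x)\ge n\rho\,me^{-R^2/2}-o(1).$$

*Proof.* By uniform continuity of $G$, the contribution of $H$ to $(G*p)(x)$ tends to $me^{-R^2/2}$. That of $A$ tends to $(1-m)e^{-R^2}Ee^{R^2\xi}$, where $\xi$ is a coordinate of a uniform point of $\mathbb S^{d-1}$. By Lemma 6.1 with $t=1-s$, this is at most $\Gamma_{d-1}(R)$. □

## 4 Controlling the bias at a random point

For $0<\alpha\le1$ and $L>0$, call $f$ *$(\alpha,L)$-Hölder* if $|f(x)-f(z)|\le L|x-z|^\alpha$ for all $x,z$. For a link supported in a ball of radius $M$, Lemma 3.2 of (Gjorgjevski) bounds the squared bias by $L^2(M^2h^2)^\alpha$. At a random point, the Gaussian link behaves as if $M^2=\kappa d$, where

$$\kappa=\min_{0<s<1/2}\frac{-\log(s(2-s))}{1-2s}\approx1.652.$$

**Theorem 4.1.** *Let $K=G$. For every density $p$ and every $(\alpha,L)$-Hölder function $f$,*

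$$E(b(f,X)-f(X))^2\le L^2(\kappa dh^2)^\alpha.$$

*The supremum over $p$ and $f$ of the ratio of the left side to the right side tends to $1$ as $d\to\infty$.*

*Proof.* Given $X=x$, let $X'$ have density $G(x-\cdot)p/(G*p)(x)$. For $0<s<1/2$, Tonelli's theorem and (7) give

$$Ee^{(1/2-s)|X-X'|^2}=\int p(y)\int\frac{e^{-s|x-y|^2}p(x)}{(G*p)(x)}\,dx\,dy\le\big(s(2-s)\big)^{-d/2}.$$

Jensen's inequality and optimization in $s$ yield $E|X-X'|^2\le\kappa d$. Therefore

$$E(b(f,X)-f(X))^2\le E(f(X')-f(X))^2\le L^2(\kappa d)^\alpha. \tag{9}$$

For sharpness, fix $0<\kappa'<\kappa$. The function $s\mapsto\kappa'(1-2s)+\log(s(2-s))$ is continuous and negative on $(0,1]$, and tends to $-\infty$ at $0$. Its maximum is thus $-2\eta$ for some $\eta>0$. For $R^2=\kappa'(d-1)$ this means that

$$\Gamma_{d-1}(R)=e^{-R^2/2}e^{-\eta(d-1)}.$$

Apply Lemma 3.2 with this $R$ and $m=1/d$, and take $f(x)=L\min(|x|,R)^\alpha$. On $A$ we have $f(x)-b(f,x)\ge\theta(x)L(R^\alpha-\delta^\alpha)$. Letting $\delta\to0$, we see that the worst-case integrated squared bias is at least

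$$\frac{1-1/d}{(1+de^{-\eta(d-1)})^2}\,L^2\big(\kappa'(d-1)\big)^\alpha.$$

Let $d\to\infty$ and then $\kappa'\uparrow\kappa$. □

**Corollary 4.2.** *Let $K=G$, and let $f$ be $(\alpha,L)$-Hölder with $|f|\le B$. For every density supported in a ball of radius $R$,*

$$E(\hat f_{GNW}(X)-f(X))^2\le L^2(\kappa dh^2)^\alpha+\frac{B^2+2\sigma^2}{n\rho}\Big(e+\frac{2eR^2}{dh^2}\Big)^{d/2}.$$

*Proof.* By Lemma 2.1 with $z=f(x)$ and by (9), the risk is at most $L^2(\kappa d)^\alpha+(B^2+2\sigma^2)E[1/d_n(X)]$. Applying (7) at the centre of the ball gives $E[1/(G*p)(X)]\le e^{sR^2}s^{-d/2}$. Take $s=d/(d+2R^2)$. □

## 5 Risk at a random point

### 5.1 Main results

For a Borel set $H$ and an integer $D\ge1$, let $\mathcal E(H,D)$ be the event that $X\notin H$, that node $n+1$ has at least $D$ neighbours, and that all of its neighbours have positions in $H$.

**Theorem 5.1.** *Let $K$ be any link, $h>0$ and $D\ge1$ an integer.*

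1. *For all $n,\rho,p$ and $H$,*
$$P(\mathcal E(H,D))\le\frac{S(K)\,P(X\in H)}D.$$
2. *For every $0<m<1$ there are a density $p$, a set $H$ with $P(X\in H)=m$, and a number $\tau>0$ such that, for all $n\ge\tau$ and $\rho=\tau/n$,*
$$P(\mathcal E(H,D))\ge1-m-e^{-D/4}-\frac{15D}{m\gamma_d}.$$
3. *Consider an estimator that may use the whole graph and all latent positions, but no labels except those of the neighbours of node $n+1$. Its mean squared error at $X$ is at least $P(\mathcal E(H,D))$ for one of the two functions $f=\pm1_{H^c}$.*

*Proof.* (1) We may assume that $P(X\in H)<1$. Put $p_1=p1_H$ and $p_0=p1_{H^c}$. Given $X=x\notin H$, the event has probability at most $\theta(x)^D$. Since $D\theta^D\le\sum_{j\ge1}\theta^j=\theta/(1-\theta)$,

$$D\,P(\mathcal E(H,D))\le\int\frac{K*p_1}{K*p_0}\,p_0=\int p_1(y)\int\frac{K(x-y)p_0(x)}{(K*p_0)(x)}\,dx\,dy.$$

The inner integral is the value of $J$ at a normalized translate of $p_0$. By Lemma 2.2 it is at most $S(K)$.

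(2) Apply Lemma 3.1 with $\eta=1/\gamma_d$. Put $p=(1-m)q+mu$ and $\tau=2D/(mt)$. The event can fail in four ways.

- The point $X$ lies in $H$. This has probability $m$.
- It lies in $A$ and $(K*u)(X)<t$. This has probability at most $1/\gamma_d\le D/(m\gamma_d)$.
- We have $(K*u)(X)\ge t$, but fewer than $D$ neighbours lie in $H$. Given such an $X$, their number is binomial with mean at least $\tau mt=2D$. Chernoff's inequality bounds the probability by $e^{-D/4}$.
- The point $X$ lies in $A$ and has a neighbour in $A$. By a union bound, this has probability at most $\tau\langle q,q\rangle_K\le14D/(m\gamma_d)$.

Adding these bounds proves the claim.

(3) Use the same positions, edges and noise for both functions. On $\mathcal E(H,D)$ the estimator receives the same input in both cases and returns the same value $z$. The targets are $1$ and $-1$, and $(z-1)^2+(z+1)^2\ge2$. □

For example, take $m=\gamma_d^{-1/3}$ and $D=\lceil\gamma_d^{1/3}\rceil$. Then both functions are constant outside a set of exponentially small mass, and the typical degree is exponentially large. Yet every estimator in part 3 has risk at least $1-O(\gamma_d^{-1/3})$ for one of them, whereas always predicting $0$ has risk $1$.

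We return to $\hat f_{GNW}$. For $\sigma=0$, define the worst-case risk

$$\mathcal R_n(K,\rho)=\sup_p\ \sup_{\|f\|\le1}E(\hat f_{GNW}(X)-f(X))^2.$$

It does not depend on $h$. It is always at least $1$: if $P(X\in H)=m$, the function $1_H/\sqrt m$ has risk at least $(1-m)^n$, and $m$ can be arbitrarily small.

**Theorem 5.2.** *For every link and every fixed $\rho$,*

$$\frac{\gamma_d}{56}\le\liminf_{n\to\infty}\mathcal R_n(K,\rho)\le\sup_n\mathcal R_n(K,\rho)\le4S(K).$$

*Proof.* By (5) with $z=0$, $E\hat f_{GNW}(X)^2\le S(K)\|f\|^2$. The risk is thus at most $(1+\sqrt{S(K)})^2\le4S(K)$.

For the lower bound we may assume that $\gamma_d\ge14$. Put $m=7/\gamma_d\le1/2$. With the sets of Lemma 3.1, take $p=(1-m)q+mu$ and $f=1_H/\sqrt m$. On $\{K*u\ge t\}$ we have $\theta\ge mt/(mt+K*q)$. By Jensen's inequality,

$$\int\theta q\ge\frac{mt}{mt+\langle q,q\rangle_K}-\eta\ge\frac12-\eta.$$

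On $A$ we have $f=0$, while (3) shows that $E\hat f_{GNW}(x)$ increases to $\theta(x)/\sqrt m$. For $\eta<1/2$, the lower limit of the risk is therefore at least $(1-m)(1/2-\eta)^2/m$. Letting $\eta\to0$ gives at least $1/(8m)=\gamma_d/56$. □

For the Gaussian link there is no need to let $n\to\infty$. For $\tau\ge1$ put

$$\Lambda_d(\tau)=\min_{1/2\le s\le1}\ \tau^{1-1/(2s)}\big(s(2-s)\big)^{-d/(4s)}.$$

**Theorem 5.3.** *For all $d\ge1$ and all $n,\rho$ with $n\rho\ge1$,*

$$\tfrac1{25}\Lambda_d(n\rho)\le\mathcal R_n(G,\rho)\le4\Lambda_d(n\rho).$$

*Proof.* Write $\tau=n\rho$.

*Upper bound.* Fix $s\in[1/2,1]$ and put $\beta=1/(2s)\le1$. Given $X=x$,

$$P(N>0)\le\min\{1,\tau(G*p)(x)\}\le\big(\tau(G*p)(x)\big)^{1-\beta}.$$

By (5) with $z=0$,

$$E\hat f_{GNW}(X)^2\le\tau^{1-\beta}\int f(y)^2p(y)\int\Big(\frac{e^{-s|x-y|^2}}{(G*p)(x)}\Big)^{\beta}p(x)\,dx\,dy.$$

By Jensen's inequality and (7), the inner integral is at most $(s(2-s))^{-d/(4s)}$. Hence $E\hat f_{GNW}(X)^2\le\Lambda_d(\tau)\|f\|^2$. Since $\Lambda_d(\tau)\ge1$, the upper bound follows.

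*Lower bound.* We have $\Lambda_1\le2/\sqrt3$ and, for $d\ge2$, $\Lambda_d\le(2/\sqrt3)\Lambda_{d-1}$. As $\mathcal R_n\ge1$, we may assume that $r=d-1\ge1$ and $\Lambda_r(\tau)\ge2$. We claim that some $R$ satisfies

$$e^{-R^2/2}\min\{\tau,1/\Gamma_r(R)\}\ge\Lambda_r(\tau). \tag{10}$$

Let $s$ decrease from $1$ to $1/2$, with $R$ given by (8). Then $\Gamma_r(R)=e^{-sR^2}(s(2-s))^{r/2}$ varies continuously, starting from $1$.

If it equals $1/\tau$ at some $s$, the left side of (10) at that point is

$$\tau e^{-R^2/2}=\tau^{1-1/(2s)}\big(s(2-s)\big)^{-r/(4s)}\ge\Lambda_r(\tau).$$

Otherwise $\Gamma_r(R)>1/\tau$ at $s=1/2$. There the left side of (10) is $\gamma_r\ge\Lambda_r(\tau)$. This proves the claim, and $R>0$ because $\Lambda_r(\tau)\ge2$.

Apply Lemma 3.2 with this $R$ and $m=1/\Lambda_r(\tau)$, and take $f=1_H/\sqrt m$. By (10), $\theta\ge1/2-o(1)$ and $d_n\ge1-o(1)$ on $A$. Using (3) and letting $\delta\to0$, we obtain

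$$\mathcal R_n(G,\rho)\ge\frac{(1-m)(1-e^{-1})^2}{4m}\ge\frac{(1-e^{-1})^2}8\cdot\frac{\sqrt3}2\,\Lambda_d(\tau)\ge\frac{\Lambda_d(\tau)}{25}.\qquad\square$$

### 5.2 Discussion

**Remark 1 (The two regimes)** The endpoints $s=1$ and $s=1/2$ give $\Lambda_d(\tau)\le\min(\sqrt\tau,\gamma_d)$. Writing $s=1-t$ and using $-\log(1-t^2)\ge t^2$ gives

$$\Lambda_d(\tau)\ge\sqrt\tau\,e^{-(\log\tau)^2/(2d)}.$$

So the worst-case risk has order $\sqrt{n\rho}$ when $d\ge\log^2(n\rho)$. In the other direction, the logarithm of the expression defining $\Lambda_d$ is convex in $1/(2s)$. Differentiating at $s=1/2$ shows that $\Lambda_d(\tau)=\gamma_d$ exactly when $\tau\ge(2e^{1/3}/\sqrt3)^d\approx1.61^d$.

**Remark 2 (Subgaussian regression functions)** Replace $\|f\|\le1$ by $Ee^{f(X)^2}\le2$, keeping $\sigma=0$. The cost of the dimension then becomes linear. For the Gaussian link, with $X'$ as in Section 4,

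$$E\hat f_{GNW}(X)^2\le Ef(X')^2\le\log Ee^{f(X')^2}\le\log(2\gamma_d),$$

so the risk is $O(d)$. For any link with $\gamma_d\ge14$, repeat the proof of Theorem 5.2 with $f=\sqrt{\log(1/m)}\,1_H$. It shows that the lower limit in $n$ of the worst-case risk is at least $\frac18\log(\gamma_d/7)$.

**Remark 3 (Scope of the lower bounds)** The unfavourable densities depend on the link and on $h$. Our lower bounds therefore limit guarantees that are uniform over densities, and do not contradict consistency for a fixed density as $h\to0$. These densities need not be irregular: for the Gaussian link with $h=1$, the standard normal density maximizes $J$. Finally, the optimality of the Gaussian link concerns $S(K)$ and, up to absolute constants, the hub mass and the large-$n$ risk. We do not claim that it minimizes $\mathcal R_n$ at each fixed $n$.

## 6 Appendix

The first lemma is an integrated form of a classical bound on ratios of Bessel functions; compare (Amos).

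**Lemma 6.1.** *Let $\xi$ be a coordinate of a uniform point of $\mathbb S^r\subset\mathbb R^{r+1}$, where $r\ge1$. For $\lambda\ge0$,*

$$Ee^{\lambda\xi}\le\max_{0\le t<1}e^{\lambda t}(1-t^2)^{r/2}.$$

*Proof.* The density of $\xi$ is proportional to $(1-x^2)^{r/2-1}$. Let $M(\lambda)=Ee^{\lambda\xi}$ and $\ell=M'/M$. Integrating the derivative of $(1-x^2)^{r/2}e^{\lambda x}$ over $[-1,1]$ gives $rM'=\lambda(M-M'')$. Since $M''M\ge(M')^2$, we get $r\ell\le\lambda(1-\ell^2)$.

Hence $\ell(\lambda)\le t(\lambda)$, where $t(\lambda)\in[0,1)$ solves $rt=\lambda(1-t^2)$. The maximum in the statement is attained at $t(\lambda)$, so its logarithm has derivative $t(\lambda)$ in $\lambda$. Both sides equal $1$ at $\lambda=0$, and integration finishes the proof. □

**Lemma 6.2.** *If $U,U'$ are independent and uniform in the unit ball of $\mathbb R^d$, then*

$$E|U-U'|^{-2d/3}\le6/\gamma_d.$$

*Proof.* Two unit balls whose centres are at distance $z$ intersect in two caps, of total relative volume $P(2|U_1|\ge z)$. So $|U-U'|$ has density $d\,z^{d-1}P(2|U_1|\ge z)$. Using $x\le e^{x-1}$ and the symmetry of $U_1$,

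$$E|U-U'|^{-2d/3}=3E(2|U_1|)^{d/3}\le6e^{-d/3}Ee^{2dU_1/3}.$$

The density of $U_1$ is proportional to $(1-x^2)^{(d-1)/2}$, so Lemma 6.1 applies with $r=d+1$. Consequently

$$Ee^{2dU_1/3}\le\max_{0\le t<1}e^{2dt/3}(1-t^2)^{d/2}=e^{d/3}(3/4)^{d/2},$$

where the maximum is attained at $t=1/2$. □

## References

- J. M. Aldaz. A characterization of the uniform strong type (1,1) bounds for averaging operators. arXiv:1902.11080. See also: Kissing numbers and the centered maximal operator, arXiv:1811.10478.
- D. E. Amos. Computation of modified Bessel functions and their ratios. *Math. Comp.* 28 (1974).
- J. Arias-de-Reyna, K. Ball, R. Villa. Concentration of the distances in finite dimensional normed spaces. *Mathematika* 45 (1998).
- L. Devroye, A. Krzyżak. An equivalence theorem for $L_1$ convergence of the kernel regression estimate. *J. Statist. Plann. Inference* 23 (1989).
- L. Devroye, T. J. Wagner. Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.* 8 (1980).
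- M. Gjorgjevski. *Graphical Nadaraya Watson estimator.* Report, May 2022. Our citations use the numbering of this version; a later version is arXiv:2303.17229.
- M. Gjorgjevski, N. Keriven, S. Barthelmé, Y. De Castro. Node regression on latent position random graphs via local averaging. arXiv:2410.21987.
- E. Gluskin, V. Milman. Geometric probability and random cotype 2. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1850 (2004).
- L. Györfi, V. G. Pestov, H. Walk, R. Weiss. On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896.
- T. Leinster, M. Meckes. Maximizing diversity in biology and beyond. *Entropy* 18 (2016).
- K. Lerman, X. Yan, X.-Z. Wu. The "majority illusion" in social networks. *PLoS ONE* 11 (2016).
- E. H. Lieb, M. Loss. *Analysis*, 2nd edition. American Mathematical Society, 2001.
- T. S. Motzkin, E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17 (1965).
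- C. Spiegelman, J. Sacks. Consistent window estimation in nonparametric regression. *Ann. Statist.* 8 (1980).
- C. J. Stone. Consistent nonparametric regression. *Ann. Statist.* 5 (1977).
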